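# Architectural Bias in Recurrent Neural Networks: A Short Proof of the Fractal Dimension Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiňo and Hammer (2003) showed that the activations of a recurrent neural network (RNN) with small weights, driven by a finite-state source, approach sets whose Hausdorff and box-counting dimensions are bounded in terms of the source and the network parameters. We give a short proof of their theorem in full, including the sharper spectral bounds and the underlying estimates for automata-directed iterated function systems. Each bound comes from a one-step inequality for covers at a fixed positive resolution. The proof needs no Perron–Frobenius theory, no measures on infinite sequences, no cross-cuts and no conversion of covers into cylinders. It also applies to the non-deterministic graph obtained by reversing the source, a case that the application to RNNs requires.

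## 1 Introduction

Recurrent neural networks processing symbolic sequences have structured activation patterns before any learning has taken place (Kolen, 1994). This phenomenon is known as the *architectural bias* of RNNs (Christiansen & Chater, 1999). When the weights are small, each input symbol acts on the state space as a contraction, so the network is an iterated function system (IFS).

Tiňo and Hammer (2003) measured the size of these patterns for inputs generated by a finite automaton with adjacency matrix $\mathbf G$. Their main result (Theorems 6.1 and 6.2, summarized in Corollary 6.3) places the fractal dimensions of the attractors between two numbers $s_2\le s_1$, defined by spectral radii. These numbers are in turn bounded by multiples of the source entropy $\log\rho(\mathbf G)$. The proof follows Edgar and Golds (1999). It builds measures on infinite sequences from Perron–Frobenius eigenvectors and compares them with covers by means of cross-cuts.

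In this paper we work with covers alone. The idea is easiest to see for a one-state source. Suppose that $K$ is the disjoint union of the sets $f_a(K)$, and that $f_a$ multiplies distances by at least $r'_a$. Charge a covering set $U$ the price $(\varepsilon+\operatorname{diam}U)^s$, and let $c$ be the infimal price of a cover of $K$. If $s>\dim_HK$ and $\varepsilon$ is small, no set in a nearly optimal cover meets two of the pieces $f_a(K)$. Pulling the cover back gives
$$c\ \ge\ \sum_a (r'_a)^s\,c .$$
The surcharge $\varepsilon$ makes $c$ positive, so $\sum_a(r'_a)^s\le1$, which is the lower bound. For the upper bound, stopping at resolution $\varepsilon$ makes a supremum finite, so that it can be cancelled in a similar way.

Sections 2 and 3 fix the notation for fractal dimensions and automata-directed IFSs. Section 4 proves the two dimension estimates, and Sections 5 and 6 apply them to RNNs. Section 7 compares the proof with earlier work, and Section 8 concludes.

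## 2 Fractal dimensions

Let $K$ be a non-empty compact subset of a metric space. Let $N_\delta(K)<\infty$ be the least number of sets of diameter at most $\delta$ needed to cover it.

**Definition 2.1** *The box-counting dimensions $\dim_B^+K$ and $\dim_B^-K$ are the upper and lower limits of $\log N_\delta(K)/(-\log\delta)$ as $\delta\to0$.*

**Definition 2.2** *For $s>0$, we write $\mathcal H^s(K)=0$ if $K$ has countable covers $\{U_i\}$ with $\sum_i(\operatorname{diam}U_i)^s$ arbitrarily small. The Hausdorff dimension $\dim_HK$ is the infimum of such $s$.*

We have $\mathcal H^s(K)=0$ for every $s>\dim_HK$, and (Falconer, 1990)
$$\dim_HK\le\dim_B^-K\le\dim_B^+K. \tag{1}$$

## 3 Finite automata and automata-directed IFS

### 3.1 State-transition graphs

Throughout, $\mathcal G=(V,E,\kappa)$ is a finite, strongly connected directed multigraph with at least one edge. The map $\kappa$ labels the edges by symbols of a finite alphabet $\mathcal A$. The edges from $u$ to $v$ form the set $E_{u\to v}$, and the adjacency matrix $\mathbf G$ has entries $\operatorname{card}(E_{u\to v})$.

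The graph is *deterministic* if a path is determined by its initial vertex and its label sequence. It is *unambiguous* if a path is determined by its two end vertices and its label sequence. A deterministic graph is unambiguous, and it remains unambiguous when all its edges are reversed.

Given ratios $0<r_a<1$, $a\in\mathcal A$, with extreme values $r_{min}$ and $r_{max}$, define a matrix $\mathbf M(s)$ by
$$M_{uv}(s)=\sum_{e\in E_{u\to v}}r_{\kappa(e)}^{\,s},\qquad s\ge0 .$$
We denote the spectral radius by $\rho$. Inequalities between vectors or matrices are meant entrywise.

**Lemma 3.1** *The function $\varphi(s)=\rho(\mathbf M(s))$ is strictly decreasing and equals $1$ at a unique $\sigma\ge0$, called the dimension of $(\mathcal G,\{r_a\})$. Moreover,*
$$\frac{\log\rho(\mathbf G)}{-\log r_{min}}\le\sigma\le\frac{\log\rho(\mathbf G)}{-\log r_{max}}. \tag{2}$$

*Proof:* For $s,t\ge0$ we have $r_{min}^t\mathbf M(s)\le\mathbf M(s+t)\le r_{max}^t\mathbf M(s)$. The formula $\rho(\mathbf M)=\lim_n\|\mathbf M^n\|^{1/n}$ then gives
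$$r_{min}^t\,\varphi(s)\le\varphi(s+t)\le r_{max}^t\,\varphi(s).$$
Since $\mathcal G$ contains a cycle, $\varphi(0)=\rho(\mathbf G)\ge1$. Hence $\varphi$ decreases strictly and continuously from $\rho(\mathbf G)$ towards $0$. Taking $s=0$ and $t=\sigma$ gives (2). $\square$

### 3.2 IFS associated with state-transition graphs

An IFS associated with $(\mathcal G,\{r_a\})$ consists of a non-empty complete metric space $(X,d)$ and maps $f_a:X\to X$ with
$$d(f_a(x),f_a(y))\le r_a\,d(x,y),\qquad a\in\mathcal A. \tag{3}$$
Its *invariant sets* are the unique non-empty compact sets $K_u\subseteq X$, $u\in V$, such that
$$K_u=\bigcup_{v\in V}\ \bigcup_{e\in E_{u\to v}}f_{\kappa(e)}(K_v) \tag{4}$$
(Mauldin & Williams, 1988; Edgar & Golds, 1999). We put $K=\bigcup_uK_u$.

## 4 Dimension estimates for $K_u$

### 4.1 Upper bounds

**Theorem 4.1** *Let $s_1$ be the dimension of $(\mathcal G,\{r_a\})$. Then $\dim_B^+K_u\le\dim_B^+K\le s_1$ for all $u\in V$.*

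*Proof:* Fix $s>s_1$ and write $\mathbf M=\mathbf M(s)$, so that $\rho(\mathbf M)<1$. For $0<\varepsilon<r_{min}$, let $\mathbf b$ be the vector with the finite entries
$$b_u=\sup_{\varepsilon\le\delta\le1}\delta^sN_\delta(K_u).$$
If $\varepsilon\le\delta\le r_{min}$, then every $\delta/r_a$ lies in $[\varepsilon,1]$, and (3) and (4) give
$$\delta^sN_\delta(K_u)\le\sum_{v\in V}\sum_{e\in E_{u\to v}}\delta^sN_{\delta/r_{\kappa(e)}}(K_v)\le(\mathbf M\mathbf b)_u .$$
If $r_{min}\le\delta\le1$, then $\delta^sN_\delta(K_u)\le C$, where $C=N_{r_{min}}(K)$. Thus $\mathbf b\le\mathbf M\mathbf b+C\mathbf 1$, with $\mathbf 1$ the all-ones vector. As $(\mathbf I-\mathbf M)^{-1}=\sum_{n\ge0}\mathbf M^n$ is non-negative,
$$\mathbf b\le C(\mathbf I-\mathbf M)^{-1}\mathbf 1 .$$
The right side does not depend on $\varepsilon$. So $\varepsilon^sN_\varepsilon(K)\le\sum_ub_u$ stays bounded as $\varepsilon\to0$, and $\dim_B^+K\le s$. $\square$

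### 4.2 Lower bounds

Suppose now that there are also numbers $0<r'_a<1$ with
$$d(f_a(x),f_a(y))\ge r'_a\,d(x,y),\qquad a\in\mathcal A. \tag{5}$$
Let $\mathbf M'(s)$ be the matrix formed from these ratios. For a word $w=a_1\dots a_n$, put $r'(w)=r'_{a_1}\cdots r'_{a_n}$.

Edges leaving a vertex may share a label, so we group the terms of (4) by label. Let $K_u^w$ be the union of the sets $K_v$ over all $v$ reached from $u$ by a path labeled $w$. This union may be empty, and for the empty word it is $K_u$. By (4),
$$K_u^w=\bigcup_{a\in\mathcal A}f_a(K_u^{wa}). \tag{6}$$

**Definition 4.2** *The IFS is separated if the union (6) is disjoint for all $u$ and $w$.*

This holds whenever the images $f_a(X)$ are pairwise disjoint. For a deterministic graph, separation says exactly that the unions (4) are disjoint, which is the "disjoint case" of Tiňo and Hammer (2003).

**Theorem 4.3** *Let $\mathcal G$ be unambiguous, and let the IFS be separated and satisfy (5). Let $s_2$ be the dimension of $(\mathcal G,\{r'_a\})$. Then $\dim_HK_u\ge s_2$ for all $u\in V$.*

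*Proof:* Only finitely many different sets occur in (6), and all are compact. Hence there is $\zeta>0$ such that no set of diameter less than $\zeta$ meets two terms of the same union (6).

Let $s>\dim_HK_{u_0}$ for some vertex $u_0$. We must show that $s\ge s_2$. If there is an edge from $u$ to $v$, then by (4) and (5), $K_v$ is a Lipschitz image of a subset of $K_u$. By strong connectivity, $\mathcal H^s(K_{u_0})=0$ therefore implies $\mathcal H^s(K)=0$.

Take a cover of $K$ with $\sum_i(\operatorname{diam}U_i)^s<\zeta^s$. By enlarging its sets slightly we may assume that they are open, and by compactness that there are finitely many. Then for some $\varepsilon>0$,
$$\sum_i(\varepsilon+\operatorname{diam}U_i)^s<\zeta^s. \tag{7}$$
Keep this $\varepsilon$, and call the sum in (7) the *price* of the cover $\{U_i\}$. For $B\subseteq K$, let $c(B)$ be the infimum of the prices of finite covers of $B$. Then $c(\emptyset)=0$, and
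$$\varepsilon^s\le c(B)<\zeta^s\qquad\text{for }\emptyset\ne B\subseteq K. \tag{8}$$

Consider any finite cover of $K_u^w$ with price less than $\zeta^s$. Each of its sets meets at most one term of (6). The preimages under $f_a$ of those sets $U$ that meet $f_a(K_u^{wa})$ cover $K_u^{wa}$. By (5) and $r'_a<1$, they satisfy
$$\varepsilon+\operatorname{diam}U\ \ge\ r'_a\,\bigl(\varepsilon+\operatorname{diam}f_a^{-1}(U)\bigr).$$
Summing the $s$-th powers and taking the infimum over such covers, we obtain
$$c(K_u^w)\ \ge\ \sum_{a\in\mathcal A}(r'_a)^s\,c(K_u^{wa}). \tag{9}$$

By (8) and (9), for all vertices $u,v$ and all $n$,
$$\zeta^s>c(K_u)\ge\sum_{w\in\mathcal A^n}r'(w)^s\,c(K_u^w)\ge\varepsilon^s\,\bigl(\mathbf M'(s)^n\bigr)_{uv}.$$
The last inequality holds because the paths of length $n$ from $u$ to $v$ carry distinct labels $w$, each with $K_u^w\ne\emptyset$. So the powers of $\mathbf M'(s)$ are bounded. Hence $\rho(\mathbf M'(s))\le1$, and $s\ge s_2$ by Lemma 3.1. $\square$

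### 4.3 Discussion of the bounds

Together with (2), Theorems 4.1 and 4.3 contain Theorems 4.2, 4.3, 4.5 and 4.6 of Tiňo and Hammer (2003). In the last of these, the minimum must be taken over the lower ratios $r'_a$, as it is in their application to RNNs.

Their proof also yields $\mathcal H^{s_2}(K_u)\neq0$ when $s_2>0$, and so does ours. Otherwise we would obtain (7) with $s=s_2$. Being a strict inequality with finitely many terms, (7) would then hold for some $s<s_2$. But we have shown that (7) implies $s\ge s_2$.

## 5 Recurrent networks as IFS

We use the network model of Tiňo and Hammer (2003). The activation function $g:\mathbb R\to\Omega$ is injective and differentiable with bounded derivative, and $\Omega$ is a bounded interval of length $|\Omega|$. There are $N$ recurrent neurons, with a non-singular recurrent weight matrix $\mathbf W$, an input weight matrix $\mathbf V$ and a bias vector $\mathbf d$. A symbol $a$, presented through its code $\mathbf c_a$, moves the state $\mathbf x$ to
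$$f_a(\mathbf x)=g(T_a(\mathbf x)),\qquad T_a(\mathbf x)=\mathbf W\mathbf x+\mathbf V\mathbf c_a+\mathbf d, \tag{10}$$
where $g$ acts on each coordinate. We regard the $f_a$ as maps of the closed cube $X=\overline\Omega^{\,N}$ with the Euclidean metric.

Let $\alpha_{max}$ and $\alpha_{min}$ be the extreme singular values of $\mathbf W$. Let $R_a\subseteq\mathbb R$ be the set of all coordinates of the points of $T_a(\Omega^N)$. Define
$$r_a^{max}=\alpha_{max}\sup_{R_a}|g'|,\qquad r_a^{min}=\alpha_{min}\inf_{R_a}|g'|,$$
$$\ell=\max_a\,\sup_{R_a}|g'|,\qquad q=\min_{a\ne a'}\|\mathbf V(\mathbf c_a-\mathbf c_{a'})\| .$$

**Lemma 5.1** *For all $\mathbf x,\mathbf y\in X$,*
$$r_a^{min}\|\mathbf x-\mathbf y\|\le\|f_a(\mathbf x)-f_a(\mathbf y)\|\le r_a^{max}\|\mathbf x-\mathbf y\|.$$

*Proof:* By continuity we may take $\mathbf x,\mathbf y$ in the convex set $\Omega^N$. The mean value theorem in each coordinate gives $f_a(\mathbf x)-f_a(\mathbf y)=\mathbf D\mathbf W(\mathbf x-\mathbf y)$, where $\mathbf D$ is diagonal with diagonal entries in $g'(R_a)$. Both bounds follow. $\square$

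**Lemma 5.2** *If $\alpha_{max}\sqrt N\,|\Omega|<q$, then the sets $f_a(X)$ are pairwise disjoint.*

*Proof:* Suppose $f_a(\mathbf x)=f_{a'}(\mathbf y)$ with $a\ne a'$. Since $g$ is injective, $\mathbf V(\mathbf c_a-\mathbf c_{a'})=\mathbf W(\mathbf y-\mathbf x)$. Hence $q\le\alpha_{max}\operatorname{diam}X=\alpha_{max}\sqrt N\,|\Omega|$. $\square$

## 6 RNNs driven by finite automata

Let the input be read along a walk in a strongly connected graph $\mathcal G$. If $\alpha_{max}<1/\ell$, all the maps $f_a$ are contractions by Lemma 5.1.

The most recent input symbol is applied last. The *attractors* $K_u$ of the network are therefore the invariant sets for the graph $\mathcal G^R$ obtained by reversing the edges of $\mathcal G$. Indeed, $f_{\kappa(e)}(K_u)\subseteq K_v$ for each edge $e$ from $u$ to $v$ in $\mathcal G$, so the distance from the activation vector to the attractor of the current vertex decays geometrically.

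Reversal preserves strong connectivity and transposes $\mathbf M(s)$, so it does not change the dimension in Lemma 3.1. The proofs below apply equally to the invariant sets for $\mathcal G$ itself.

**Theorem 6.1** *Let the RNN (10) be driven by $\mathcal G$, and suppose $\alpha_{max}<1/\ell$. Let $s_1$ be the dimension of $(\mathcal G,\{r_a^{max}\})$, and put $r_{max}=\max_ar_a^{max}$. Then for all $u\in V$,*
$$\dim_B^+K_u\le\dim_B^+K\le s_1\le\frac{\log\rho(\mathbf G)}{-\log r_{max}}.$$

*Proof:* Apply Theorem 4.1 to $\mathcal G^R$ with the ratios of Lemma 5.1, and use (2). $\square$

For the lower bound we state two standing assumptions of Tiňo and Hammer explicitly. The graph $\mathcal G$ is deterministic, and the ratios $r_a^{min}$ are positive, as the definition of $s_2$ requires.

**Theorem 6.2** *Let the RNN (10) be driven by a deterministic graph $\mathcal G$. Suppose that all $r_a^{min}>0$ and*
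$$\alpha_{max}<\min\Bigl\{\frac1\ell,\ \frac{q}{\sqrt N\,|\Omega|}\Bigr\}.$$
*Let $s_2$ be the dimension of $(\mathcal G,\{r_a^{min}\})$, and put $r_{min}=\min_ar_a^{min}$. Then for all $u\in V$,*
$$\dim_HK_u\ge s_2\ge\frac{\log\rho(\mathbf G)}{-\log r_{min}}.$$

*Proof:* The graph $\mathcal G^R$ is unambiguous. Lemma 5.1 gives (3) and (5), and Lemma 5.2 gives separation. Apply Theorem 4.3 and (2). $\square$

Combining the two theorems with (1) gives the main result of Tiňo and Hammer.

**Corollary 6.3** *Under the hypotheses of Theorem 6.2, every $u\in V$ satisfies*
$$\frac{\log\rho(\mathbf G)}{-\log r_{min}}\le s_2\le\dim_HK_u\le\dim_B^-K_u\le\dim_B^+K_u\le s_1\le\frac{\log\rho(\mathbf G)}{-\log r_{max}}.$$

## 7 Discussion

The closest earlier proofs are those of Edgar and Golds (1999, Theorems 3.5 and 3.9) and Tiňo and Hammer (2003). Both take a positive eigenvector, extend cylinder weights to a Borel measure, and introduce a cross-cut at each scale. For the lower bound they also prove a separation estimate for incomparable paths of arbitrary length, and use it to bound the measure of each covering set. Here these steps are replaced by the inequality $\mathbf b\le\mathbf M\mathbf b+C\mathbf 1$ and by (9), each of which involves a single application of the maps.

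Sattler (2016) treats constructions directed by sofic shifts, using pressure functions, Perron–Frobenius theory and a measure obtained from a Banach limit. Both she and Edgar and Golds also consider open set conditions, which are not part of the theorem of Tiňo and Hammer and are not treated here. Entropy bounds in terms of a common contraction ratio have recently been given for local IFSs by Oliveira and Varandas (2026).

There are earlier lower bounds that use no measure. Furstenberg (1967, Proposition III.1) proved that the dimension of a one-sided subshift equals its normalized entropy; see Simpson (2015, Theorem 4.1) for an exposition and Falconer (1989) for a geometric counterpart. His argument takes a finite cover by cylinders, parses every sequence into the corresponding words, and sums a geometric series over all concatenations. We borrow its starting point, a cheap finite cover, and its goal, a bound on weighted word counts. Carrying the whole argument over to the present setting would require converting covers into cylinders, and hence the separation estimate for long paths. Inequality (9) makes both the conversion and the parsing unnecessary.

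Other ingredients also have precedents. The recursion for covering numbers in Theorem 4.1 is the elementary part of the renewal method of Lalley (1988). The sets $K_u^w$ come from the subset construction of Rabin and Scott (1959). Inequality (9) imitates the familiar heuristic computation of dimension from the additivity and scaling of Hausdorff measure (Falconer, 1990, Chapter 2), which has to assume that the measure is positive and finite. Covers with a smallest permitted scale appear, for instance, in the intermediate dimensions of Falconer, Fraser and Kempton (2020). Our contribution is to use such a scale to supply the positivity (8) while preserving the scaling inequality (9). We know of no earlier proof along these lines, although so elementary a device may have been used elsewhere.

Finally, allowing unambiguous graphs fills a small gap in the original argument. Tiňo and Hammer prove their general lower bound for deterministic graphs in the disjoint case, but reversal can destroy both properties. Take two vertices exchanged by a symbol $a$, with a reset symbol $\#$ leading from both to vertex $1$. The network's attractors satisfy
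$$K_1=f_a(K_2)\cup f_\#(K_1)\cup f_\#(K_2),\qquad K_2=f_a(K_1).$$
Each of $K_1$ and $K_2$ is mapped into itself by $f_a\circ f_a$, and so contains the fixed point of $f_a$. Thus $f_\#(K_1)$ meets $f_\#(K_2)$, however small the weights are. In (6) these two sets form a single term, and Theorem 4.3 applies.

## 8 Conclusion

We have proved the dimension bounds of Tiňo and Hammer for contractive RNNs driven by finite automata, under the original hypotheses and with the original constants. Pushing covers forward by one step gives the upper bound, and pulling them back by one step gives the lower bound. Working at a fixed positive resolution keeps the quantities involved finite and positive, so these two inequalities suffice.
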